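# Second-order conditions in $\mathcal C^{1,1}$ vector optimization from one separation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ginchev, Guerraggio and Rocca gave second-order conditions for the unconstrained minimization of a $\mathcal C^{1,1}$ function $f:\mathbb R^m\to\mathbb R^n$ with respect to a pointed closed convex cone with nonempty interior. Their theorem consists of necessary conditions for weak efficiency, sufficient conditions for an isolated minimizer of second order, and the converse of the latter. We give a short self-contained proof of the whole theorem. Separating an affine subspace from the negative cone enlarged by a ball yields both necessary conditions and the converse at once. Sufficiency comes from passing to the limit in one inequality. The proof also determines the exact rate of quadratic growth whenever this rate is nonnegative.

*Key words:* Vector optimization, $\mathcal C^{1,1}$ functions, Dini derivatives, Lagrange multipliers, Isolated minimizers.

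*Math. Subject Classification:* 90C29, 90C30, 49J52.

## 1 Introduction

Throughout, $S$ and $B$ denote the unit sphere and the open unit ball of the Euclidean space in question, and $C\subset\mathbb R^n$ is a pointed closed convex cone with $\operatorname{int}C\ne\emptyset$. The function $f:\mathbb R^m\to\mathbb R^n$ is of class $\mathcal C^{1,1}$, that is, differentiable with locally Lipschitz derivative. We study the local solutions, with respect to $C$, of

$$f(x)\to\min,\qquad x\in\mathbb R^m .$$

For polyhedral cones, Liu, Neittaanmäki, Křížek [8] obtained optimality conditions in terms of a set-valued second-order Dini derivative. Ginchev, Guerraggio, Rocca [3, Theorem 5] removed polyhedrality and stated that the sufficient conditions characterize the isolated minimizers of second order. Later work adds constraints or weakens the smoothness; see Ginchev, Guerraggio, Rocca [4], Bednařík, Pastor [1] and Gutiérrez, Jiménez, Novo [5].

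The proof in [3] first establishes a theorem in primal form. It then separates once for the first-order condition and again for the second-order condition, and gives further arguments for sufficiency and for its converse. The simplification offered here is that three of these four assertions are cases of one statement: *a nonnegative lower bound for the growth of $f$ is certified by a multiplier with the same bound* (Lemma 1). The bound zero gives the second-order necessary condition, the direction zero gives the first-order one, and a positive bound gives the converse.

The underlying tools are not new. Variations along parabolas are classical (see Ben-Tal, Zowe [2]). They are used in [3], as are a Lipschitz estimate for the difference quotients and the compactness argument behind our Lemma 2. No result of [3] is assumed, however. Besides the mean value inequality, we use only two facts from Rockafellar [9, Theorems 11.3 and 14.1]:

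- If $P,Q\subset\mathbb R^n$ are disjoint nonempty convex sets, then some unit vector $\xi$ satisfies $\langle\xi,p\rangle\ge\langle\xi,z\rangle$ for all $p\in P$, $z\in Q$.
- A closed convex cone $C$ equals $(C')'$, where $C'=\{\xi\mid\langle\xi,c\rangle\ge0\text{ for all }c\in C\}$.

Sections 2 and 3 introduce the derivatives and the optimality concepts. Section 4 proves the theorem, and Section 5 compares the proof with earlier ones.

## 2 Directional derivatives

Fix $x^0\in\mathbb R^m$ and put

$$A=f'(x^0),\qquad q(t,v)=\frac2{t^2}\big(f(x^0+tv)-f(x^0)-tAv\big),\quad t>0 .$$

The *second-order Dini derivative* $f''_D(x^0,u)$ is the set of all limits $\lim_k q(t_k,u)$ with $t_k\to+0$.

Choose $L$ such that $\|f'(x)-A\|\le L\|x-x^0\|$ near $x^0$. For small $t$ and $v\in 2B$, the derivative of $q(t,\cdot)$ at $v$, namely $\frac2t\big(f'(x^0+tv)-A\big)$, has norm at most $4L$. So for all small $t$ the mean value inequality gives

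$$\|q(t,v)-q(t,u)\|\le4L\|v-u\|,\qquad u,v\in2B. \tag{1}$$

Since $q(t,0)=0$, these quotients are uniformly bounded. In particular $f''_D(x^0,u)$ is nonempty and compact for $u\in S$, and $f''_D(x^0,0)=\{0\}$.

## 3 Optimality concepts and their scalar form

The set $\Gamma=C'\cap S$ is compact, and it is nonempty because $C\neq\mathbb R^n$. Put

$$D(z)=\max_{\xi\in\Gamma}\langle\xi,z\rangle,\qquad \varphi(x)=D\big(f(x)-f(x^0)\big).$$

This is the scalarization used in [3], where $D(z)$ is identified with the oriented distance of Hiriart-Urruty [6] from $z$ to $-C$. The function $D$ is positively homogeneous and $1$-Lipschitz, and $D(z-c)\le D(z)$ for $c\in C$. Moreover,

$$D(z)\le0\iff z\in-C,\qquad\quad D(z)<0\iff z\in-\operatorname{int}C. \tag{2}$$

The first equivalence is $C=(C')'$. In the second, "$\Rightarrow$" follows from the first by continuity. Conversely, if $z+\varepsilon S\subset-C$ with $\varepsilon>0$, then $\langle\xi,z+\varepsilon\xi\rangle\le0$ for $\xi\in\Gamma$, so $D(z)\le-\varepsilon$.

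**Definition 1** ([3]) *The point $x^0$ is a $w$-minimizer (a weakly efficient point) if $f(x)-f(x^0)\notin-\operatorname{int}C$ for all $x$ near $x^0$. It is an isolated minimizer of second order if, for some $\alpha>0$, we have $\varphi(x)\ge\alpha\|x-x^0\|^2$ for all $x$ near $x^0$.*

Define the *growth rate*

$$\mu=\liminf_{x\to x^0,\ x\ne x^0}\frac{2\varphi(x)}{\|x-x^0\|^2}\in[-\infty,+\infty].$$

Then $x^0$ is an isolated minimizer of second order exactly when $\mu>0$. By (2), $\mu\ge0$ at a $w$-minimizer. Finally, the homogeneity of $D$ gives

$$\frac2{t^2}\,\varphi(x^0+tv)=D\Big(\frac2tAv+q(t,v)\Big). \tag{3}$$

## 4 The vector problem: Lagrange multipliers

Let $\Lambda=\{\xi\in\Gamma\mid\xi A=0\}$ be the compact set of normalized Lagrange multipliers, written $\Delta(x^0)\cap C'$ in [3]. The following is [3, Theorem 5].

**Theorem 1** *Let $f:\mathbb R^m\to\mathbb R^n$ be of class $\mathcal C^{1,1}$, and let $C$ be a pointed closed convex cone with $\operatorname{int}C\neq\emptyset$.*

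**(Necessary Conditions)** *If $x^0$ is a $w$-minimizer, then*

$\mathbb N'_d$: $\quad\Lambda\ne\emptyset$,

$\mathbb N''_d$: $\quad\displaystyle\min_{y\in f''_D(x^0,u)}\ \max_{\xi\in\Lambda}\,\langle\xi,y\rangle\ge0\ $ *for each $u\in S$ with $Au\in-(C\setminus\operatorname{int}C)$.*

**(Sufficient Conditions)** *Suppose that $\mathbb N'_d$ holds and that each $u\in S$ satisfies one of the conditions*

$\mathbb S'_d$: $\quad Au\notin-C$,

$\mathbb S''_d$: $\quad Au\in-(C\setminus\operatorname{int}C)\ $ *and* $\ \displaystyle\min_{y\in f''_D(x^0,u)}\ \max_{\xi\in\Lambda}\,\langle\xi,y\rangle>0$.

*Then $x^0$ is an isolated minimizer of second order. Conversely, every isolated minimizer of second order satisfies these sufficient conditions.*

Everything except sufficiency rests on the next lemma.

**Lemma 1** *Let $a$ be a real number with $0\le a\le\mu$. If $\|u\|\le1$, $Au\in-C$ and $y\in f''_D(x^0,u)$, then there is $\xi\in\Lambda$ with $\langle\xi,y\rangle\ge a\|u\|^2$.*

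**Proof** Put $b=a\|u\|^2$ and take $t_k\to+0$ with $q(t_k,u)\to y$. Given $w\in\mathbb R^m$, let $v^k=u+\frac12t_kw$. Then $v^k\to u$, and $q(t_k,v^k)\to y$ by (1). Using in turn $a\le\mu$, identity (3) and $Au\in-C$, we get

$$b\le\liminf_k\frac2{t_k^2}\,\varphi(x^0+t_kv^k)=\liminf_kD\Big(\frac2{t_k}Au+Aw+q(t_k,v^k)\Big)\le D(y+Aw).$$

On the other hand, $D(bz-c)\le b+D(-c)<b$ for $\|z\|\le1$ and $c\in\operatorname{int}C$. Hence the convex sets $y+\operatorname{im}A$ and $b\operatorname{cl}B-\operatorname{int}C$ are disjoint. Separate them by a unit vector $\xi$ and take $z=\xi$. This gives

$$\langle\xi,y+Aw\rangle\ge b-\langle\xi,c\rangle$$

for all $w\in\mathbb R^m$ and $c\in\operatorname{int}C$, and by continuity for all $c\in C$. Scaling $w$ shows that $\xi A=0$, and scaling $c$ shows that $\xi\in C'$. Thus $\xi\in\Lambda$, and $w=0$, $c=0$ give $\langle\xi,y\rangle\ge b$. $\square$

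**Proof of the Necessary Conditions.** Here $\mu\ge0$, so Lemma 1 applies with $a=0$. For $u=0$, $y=0$ it gives $\mathbb N'_d$, and for $u\in S$ it gives $\mathbb N''_d$. $\square$

Sufficiency needs a bound in the opposite direction.

**Lemma 2** *If $\mu<+\infty$, then there are $u\in S$ and $y\in f''_D(x^0,u)$ such that $Au\in-C$ and $\langle\xi,y\rangle\le\mu$ for all $\xi\in\Lambda$.*

**Proof** Take $t_k\to+0$ and $u^k\in S$ with $\mu_k:=2\varphi(x^0+t_ku^k)/t_k^2\to\mu$. Along a subsequence, $u^k\to u\in S$ and $q(t_k,u^k)\to y$. By (1), $y\in f''_D(x^0,u)$. By (3),

$$\frac2{t_k}\langle\xi,Au^k\rangle+\langle\xi,q(t_k,u^k)\rangle\le\mu_k\qquad\text{for all }\xi\in\Gamma. \tag{4}$$

The $\mu_k$ are bounded above, so multiplying (4) by $t_k$ and passing to the limit gives $\langle\xi,Au\rangle\le0$ for all $\xi\in\Gamma$. By (2), $Au\in-C$. For $\xi\in\Lambda$ the first term of (4) vanishes, and the limit of (4) is $\langle\xi,y\rangle\le\mu$. $\square$

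**Proof of the Sufficient Conditions.** If $\mu\le0$, the direction $u$ of Lemma 2 satisfies neither $\mathbb S'_d$ nor $\mathbb S''_d$. Hence $\mu>0$. $\square$

**Proof of the converse.** Here $\mu>0$, so Lemma 1 applies with some $a>0$. For $u=0$ it gives $\Lambda\ne\emptyset$, and therefore $D(Au)\ge0$ for every $u$. If $u\in S$ violates $\mathbb S'_d$, then (2) shows that $Au\in-(C\setminus\operatorname{int}C)$. By Lemma 1, the minimum in $\mathbb S''_d$ is at least $a$. $\square$

Theorem 1 is now proved. The two lemmas also give its quantitative form.

**Corollary 1** *Let $f$ and $C$ be as in Theorem 1. If $\mu\ge0$, in particular if $x^0$ is a $w$-minimizer, then, with $\inf\emptyset=+\infty$,*

$$\mu=\inf\Big\{\max_{\xi\in\Lambda}\langle\xi,y\rangle\ \Big|\ u\in S,\ Au\in-C,\ y\in f''_D(x^0,u)\Big\}.$$

**Proof** By Lemma 1 the infimum is at least every real $a\in[0,\mu]$. By Lemma 2 it is at most $\mu$. $\square$

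**Remark 1** The proof uses only that $f$ is differentiable near $x^0$ with $\|f'(x)-f'(x^0)\|\le L\|x-x^0\|$ there. This weaker hypothesis, called stability of the derivative, is already familiar in the subject; see [5] and the results of Jiménez and Novo recalled in [10, Remark 2.1]. Pointedness of $C$ was used only to ensure $C\ne\mathbb R^n$.

## 5 Comparison with earlier proofs

The detailed comparison below is with the working paper version of [3]. I have not been able to examine the proofs in its journal version or in [1, 4, 5].

The proof above consists of one mean value estimate, one separation and one compactness argument. Inequality (1) does the work of Lemmas 1–3 of [3]. Our Lemma 1 replaces the primal Theorem 4, both subsequent separations, and the separate argument for the converse. The step that permits this is adding the ball $b\operatorname{cl}B$ to the cone, which carries the growth constant through the separation. Our Lemma 2 keeps the idea of the sufficiency proof in [3], but reads both the first-order and the second-order conclusion from (4), where [3] uses two chains of estimates.

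Lemma 1 also closes a gap in the working paper. For the converse, [3] fixes $u$, chooses vectors $\xi^*(t)\in\Gamma$ witnessing quadratic growth at $x^0+tu$, and asserts that their cluster point belongs to $\Lambda$. This can fail.

**Example 1** *Let $f(x_1,x_2)=(x_1^2+x_2,\,-x_2)$, $C=\mathbb R^2_+$ and $x^0=(0,0)$. Then $x^0$ is an isolated minimizer of second order, but a vector witnessing the growth along a ray need not be a multiplier.*

Indeed, $Au=(u_2,-u_2)$ and $\Lambda=\{(1,1)/\sqrt2\}$. The unit directions with $Au\in-C$ are $u=(\pm1,0)$, and for them $f''_D(x^0,u)=\{(2,0)\}$. So the sufficient conditions hold, and $\mu=\sqrt2$ by Corollary 1. Along these directions $f(tu)=(t^2,0)$, and the maximum defining $\varphi(tu)$ is attained only at $\xi^*(t)=(1,0)\notin\Lambda$. The quotient $2\varphi(x)/\|x\|^2$ equals $2$ on these rays, while it tends to the true rate $\sqrt2$ along the parabola $x_2=-x_1^2/2$. This is why the converse belongs with the necessary conditions, whose proof already tests $f$ along parabolas.

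Two other arguments are close in spirit but prove different statements. Ivanov [7, Theorems 2 and 6] gives short proofs of optimality conditions for arbitrary functions, and treats vector problems through a scalarization like $\varphi$. Those conditions are expressed by Hadamard derivatives of the scalar function. To obtain Theorem 1 from them, one still has to pass to multipliers and to $f''_D$, which is the content of Lemmas 1 and 2. Tuyen, Yao, Wen, Xiao [10, Theorem 2.1] prove sufficient conditions for constrained problems with $\mathcal C^1$ data by a compactness argument with three cases. They take $C=\mathbb R^n_+$, assume that the second-order directional derivatives exist, and impose an additional first-order condition.

## References

[1] D. Bednařík, K. Pastor: *Decrease of $C^{1,1}$ property in vector optimization.* RAIRO Oper. Res. 43 (2009), 359–372.

[2] A. Ben-Tal, J. Zowe: *A unified theory of first and second order conditions for extremum problems in topological vector spaces.* Math. Programming Stud. 19 (1982), 39–76.

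[3] I. Ginchev, A. Guerraggio, M. Rocca: *From scalar to vector optimization.* Working paper 2003/17, Università dell'Insubria, Facoltà di Economia, Varese 2003. Journal version: Appl. Math. 51 (2006), 5–36. Statement numbers refer to the working paper.

[4] I. Ginchev, A. Guerraggio, M. Rocca: *Second-order conditions in $C^{1,1}$ constrained vector optimization.* Math. Program. 104 (2005), 389–405.

[5] C. Gutiérrez, B. Jiménez, V. Novo: *On second-order Fritz John type optimality conditions in nonsmooth multiobjective programming.* Math. Program. 123 (2010), 199–223.

[6] J.-B. Hiriart-Urruty: *Tangent cones, generalized gradients and mathematical programming in Banach spaces.* Math. Oper. Res. 4 (1979), 79–97.

[7] V. I. Ivanov: *Second-order optimality conditions in cone-constrained vector optimization with arbitrary nondifferentiable functions.* arXiv:1411.4382.

[8] L. Liu, P. Neittaanmäki, M. Křížek: *Second-order optimality conditions for nondominated solutions of multiobjective programming with $C^{1,1}$ data.* Appl. Math. 45 (2000), 381–397.

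[9] R. T. Rockafellar: *Convex analysis.* Princeton University Press, Princeton 1970.

[10] N. V. Tuyen, J.-C. Yao, C.-F. Wen, Y.-B. Xiao: *On second-order sufficient optimality conditions for $C^1$ vector optimization problems.* arXiv:1808.02202.
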